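\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}
\title{\textsc{The Monopolist's Phase Transition at Finite Connectivity:\\
Networks of Large Degree, the Square Lattice and the Chain}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a monopolist whose customers have fixed, independent, random willingness to pay, and value the good more when their neighbours buy it. Customers coordinate on the Pareto dominant equilibrium. For an infinite, fully connected population with the standard logistic distribution, Nadal, Phan, Gordon and Vannimenus found that the optimal price has a jump as soon as the social influence $J$ exceeds $27/8$. We establish this transition at finite connectivity.

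For each $J>27/8$, the price jumps on every Cayley graph and every finite vertex-transitive graph of large enough degree. This extends to any continuous positive density with finite mean whose mean-field revenue curve is not concave. In the logistic case with $J\le J_1<4$, no symmetry is needed and the result is sharp: every regular network of large degree $n$ has a smooth demand and a single critical coupling $27/8+O(n^{-\gamma})$, for any $\gamma<1$, with no jump below it and exactly one above it. Still in the logistic case, the price jumps on the square lattice for all large $J$, and we determine the asymptotic position and size of this jump. On the chain it never jumps.
\end{abstract}

\section{Introduction}

Nadal, Phan, Gordon and Vannimenus \cite{NPGV} describe a market with social influence as a random field Ising model (RFIM) at zero temperature, in which a seller chooses the external field. Their main result is a first order transition in his strategy. As the mean willingness to pay rises, the optimum switches from selling to a few customers at a high price to selling to many at a low price. In logistic units this happens for $J>27/8$, although the demand remains smooth for $J<4$. The analysis was later extended to the uniform distribution \cite{GNPV} and to a general class of smooth unimodal distributions \cite{GNPS}.

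These results concern an infinite population in which everybody influences everybody. The theory of finite connectivity is left open in \cite{NPGV}, and for this transition we know of no subsequent proof. Optimal prices on rings and small worlds were simulated in \cite{PPN}.

Here each customer has a finite number $n$ of neighbours, and the customers play the Pareto dominant equilibrium. We obtain the following results.
\begin{itemize}
\item Fix $J$ and a distribution with a continuous positive density and finite mean. If the mean-field revenue curve is not concave, the price jumps on all Cayley graphs and finite vertex-transitive graphs of large degree (Theorem~\ref{th.hom}). In the logistic case this covers the whole range $J>27/8$.
\item In the logistic case, for $J$ below and bounded away from $4$, the transition line of \cite{NPGV} and its critical end point persist on \emph{every} regular network of large degree, and there is no other jump (Theorem~\ref{th.sharp}).
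\item In the logistic case the transition occurs on $\Z^2$ for large $J$ (Theorem~\ref{th.square}), and never on $\Z$ (Theorem~\ref{th.chain}). Thus two is the lowest dimension in which it exists.
\end{itemize}
We begin with the customers, then turn to the seller's problem, and finally compare the two low-dimensional lattices. The longer derivations are in the Appendix.

\section{A model of discrete choice with local influence}

The agents occupy the vertices of a finite or countable simple graph $G$ in which every vertex has degree $n$. We call $G$ \emph{homogeneous} if it is a Cayley graph or a finite vertex-transitive graph. Examples are $\Z^d$, tori and hypercubes.

Agent $i$ buys ($\omega_i=1$) or does not ($\omega_i=0$). His idiosyncratic willingness to pay is $h+\theta_i$ and the price is $p$, both net of the unit production cost. The $\theta_i$ are independent, with distribution function $F$, a continuous positive density $f$ and a finite mean. We put $S=1-F$. The \emph{logistic case} is $S(z)=1/(1+e^z)$, that is, $\beta=1$ in \cite{NPGV}.

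Write $x=p-h$ and let $J\ge0$. An equilibrium is a solution of
\begin{equation}\label{eq.eq}
\omega_i=\mathbf 1\{\theta_i+Jm_i(\omega)\ge x\},\qquad
m_i(\omega)=\frac1n\sum_{j\sim i}\omega_j .
\end{equation}
The iterates of (\ref{eq.eq}) started from $\omega\equiv1$ decrease to the greatest equilibrium, which from now on is denoted by $\omega$. It is Pareto dominant. It is also the seller's preferred equilibrium, so it is the one selected by the programme of \cite{NPGV}, which maximises over both branches of the demand.

The demand is $D(x)=\sum_i\mu_i\,\E\omega_i$, where $\mu$ is any fixed probability measure on the agents, for instance the uniform one. On a homogeneous network $\mu$ plays no role. The function $D$ is nonincreasing. It is upper semicontinuous, being a decreasing limit of continuous functions, and
\begin{equation}\label{eq.bounds}
S(x)\le D(x)\le S(x-J).
\end{equation}

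\subsection{Global \emph{versus} local externality}

In the mean-field model the fraction of buyers solves $\eta=S(x-J\eta)$. Equivalently $x=X(\eta)$, where $X(\eta)=J\eta+S^{-1}(\eta)$. The profit is $h\eta+\eta X(\eta)$, and the transition of \cite{NPGV,GNPS} arises when
\begin{equation}\label{eq.NC}
\text{the revenue curve }\eta\mapsto\eta X(\eta)\text{ is not concave on }(0,1).
\end{equation}
In the logistic case $(\eta X)''=2J-1/[\eta(1-\eta)^2]$, so (\ref{eq.NC}) means $J>27/8$.

Much is known about the customers' side with local interactions. The greatest equilibrium is the descending branch of the RFIM hysteresis loop. It has been computed on the chain \cite{Shukla} and on regular trees \cite{DSS}, whose large degree limit is studied in \cite{ISV}. On lattices it is related to bootstrap percolation \cite{SDS,DYZ}.

The closest general result is due to P\k{e}ski \cite{Peski}. On finite networks of large and comparable degrees, he shows that all equilibrium averages lie asymptotically between the extreme mean-field solutions, when these are stable. For fixed $J\in(27/8,4)$ one could deduce from this that some price jump exists on such networks. Convergence of the demand does not, however, exclude small jumps or count the jumps, since both depend on its curvature. For $J>4$ the mean-field solution is no longer unique, and the limit of the demand depends on the network \cite{Peski}. Section~\ref{sec.demand} deals with these two difficulties.

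\subsection{Free \emph{versus} pinned agents}

We shall often \emph{pin} some agents at prescribed values in $[0,1]$, and take the greatest solution of (\ref{eq.eq}) for the remaining, \emph{free}, agents. This solution is nondecreasing in the pinned values. We write $\omega^{A\to s}$ for the configuration obtained by also pinning the agents of $A$ at $s$. It does not depend on $(\theta_v)_{v\in A}$, and $\omega^{A\to0}\le\omega\le\omega^{A\to1}$. The following observation underlies the tree recursion of \cite{DSS}.

\begin{lemma}\label{lem.pin}
All agents of a set $A$ of free agents buy if and only if $\theta_v+Jm_v(\omega^{A\to1})\ge x$ for all $v\in A$. In that case $\omega=\omega^{A\to1}$. If a free agent $v$ does not buy, then $\omega=\omega^{v\to0}$.
\end{lemma}

\begin{proof}
The inequalities are necessary because $\omega\le\omega^{A\to1}$. If they hold, $\omega^{A\to1}$ is an equilibrium with $A$ free, so it is at most $\omega$. If $\omega_v=0$, then $\omega$ is an equilibrium with $v$ pinned at $0$, so it is at most $\omega^{v\to0}$.
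\end{proof}

\section{Aggregate demand}\label{sec.demand}

On a homogeneous network, a moderate slope of the demand forces the social influence felt by an agent to be almost deterministic. This holds for every $J$.

\begin{proposition}\label{pr.conc}
Let $G$ be homogeneous and let $o$ be a vertex. Suppose that $D$ is differentiable at $x$ and that $\chi=|D'(x)|/\min_{[x-J,x]}f$ is at most $n$. Then, with a universal constant $C$,
\[
\Var m_o(\omega)\le \frac{C\chi}{\ln(en/\chi)} .
\]
\end{proposition}

\begin{proof}
Let $I(v,j)=\E[\omega_j^{v\to1}-\omega_j^{v\to0}]$. Raise the price by $t$ for the agents of a finite set $W$ only. By monotonicity $\E\omega_o$ falls by at most $D(x)-D(x+t)$.

An agent enters (\ref{eq.eq}) only through the number of buying neighbours he needs. This number has finitely many possible values, and its law is $C^1$ in his price. Since $\E\omega_o$ is multilinear in these laws, Lemma~\ref{lem.pin} gives
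\[
|D'(x)|\ge\sum_{v\in W}\E\big[f\big(x-Jm_v(\omega^{v\to1})\big)\,(\omega_o^{v\to1}-\omega_o^{v\to0})\big].
\]
Hence $\sum_vI(v,j)\le\chi$ for every $j$. Also $\sum_jI(v,j)\le\chi$ for every $v$. On a finite transitive graph this follows by double counting. On a Cayley graph with identity $o$ it follows from $I(v,o)=I(o,v^{-1})$. The numbers $I_v=n^{-1}\sum_{j\sim o}I(v,j)$ therefore satisfy
\begin{equation}\label{eq.inf}
\sum_vI_v\le\chi,\qquad I_v\le\chi/n .
\end{equation}

Let $Y$ be a function of finitely many independent fair bits, and let $\Delta_bY$ be its change when bit $b$ is flipped. Talagrand's inequality \cite{Talagrand} states that
\[
\Var Y\le C\sum_b\frac{\|\Delta_bY\|_2^2}{\ln(e\|\Delta_bY\|_2/\|\Delta_bY\|_1)} .
\]
Suppose $0\le Y\le1$ and put $a_b=\|\Delta_bY\|_1$, so that $\|\Delta_bY\|_2^2\le a_b$. Treating separately the cases $\|\Delta_bY\|_2\le a_b^{2/3}$ and $\|\Delta_bY\|_2>a_b^{2/3}$, we get
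\begin{equation}\label{eq.tal}
\Var Y\le C\sum_b \frac{a_b}{\ln(e/a_b)} .
\end{equation}
This extends to countably many bits by martingale convergence, since conditioning on finitely many bits does not increase any $a_b$.

Take $Y=m_o(\omega)$ and, as in \cite{BKKKL}, use the binary digits of the uniform variables $F(\theta_v)$. For a nondecreasing function $y$ on $(0,1)$, flipping the $k$th digit changes $y$ on average by at most
\[
2\int_0^{1-2^{-k}}[y(t+2^{-k})-y(t)]\,dt\le2^{1-k}[y(1^-)-y(0^+)].
\]
Thus $a_{(v,k)}\le2^{1-k}I_v$, and the claim follows from (\ref{eq.inf}) and (\ref{eq.tal}).
\end{proof}

In the logistic case with $J<4$, the mean-field solution $\eta(x,J)$ is unique. We can then dispense with homogeneity and control all derivatives of the demand. Put
\[
\ell=\ln\frac{1-D}{D},\qquad \ell_0=\ln\frac{1-\eta}{\eta}=x-J\eta .
\]

\begin{proposition}\label{pr.smooth}
Consider the logistic case, and let $0<J_1<4$ and $0<\gamma<1$. On every regular network, $\ell$ is $C^\infty$ on $\R\times[0,J_1]$. For all $j,k\ge0$,
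\[
\sup_{\R\times[0,J_1]}\big|\partial_x^j\partial_J^k(\ell-\ell_0)\big|\le C n^{-\gamma},
\]
where $C$ depends only on $j,k,J_1$ and $\gamma$.
\end{proposition}

The proof, in Appendix A, rests on an exact expansion of the response to a price change as a sum over self-avoiding paths.

\section{Supply side}

\subsection{Profit maximisation}

The seller knows the network and $F$, but not the $\theta_i$. He maximises the expected profit $pD(p-h)$. By upper semicontinuity and (\ref{eq.bounds}), the maximum $\Pi(h)>0$ is attained on a nonempty compact set $M(h)\subset(0,\infty)$. We say that the price has a \emph{jump} at $h$ if $M(h)$ has more than one point. Its \emph{size} is $\max M(h)-\min M(h)$.

Jumps are governed by the convexity of $\psi=1/D$, which is the classical regularity condition of \cite{Myerson,CN}. We need the following version.

\begin{lemma}\label{lem.convex}
(a) Optimal prices at $h'$ tend to $\max M(h)$ as $h'\uparrow h$, and to $\min M(h)$ as $h'\downarrow h$.

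(b) If no jump is larger than $\epsilon\ge0$, there is a convex function $\varphi$ with $\psi(x-\epsilon)\le\varphi(x)\le\psi(x)$ for all $x$.

(c) If $\psi$ is strictly convex, there is no jump. If $\psi$ is $C^2$, $\psi''$ has finitely many zeros and $\{\psi''<0\}$ is a nonempty interval, there is exactly one jump, with exactly two optimal prices.
\end{lemma}

\begin{proof}
(a) Let $x$ and $x'$ be optimal values of price minus mean, at $h$ and $h'>h$ respectively. Adding the two optimality inequalities gives $D(x')\ge D(x)$. If $x'>x$, then $x'$ would be strictly better than $x$ at $h$. Hence $x'\le x$. The function $\Pi$ is convex, thus continuous, and $D$ is upper semicontinuous. So $M$ has a closed graph, and (a) follows.

(b) The optimal $x$ exceeds $-h$, so it tends to $+\infty$ as $h\to-\infty$. It tends to $-\infty$ as $h\to+\infty$, because $\Pi(h)/h\to1$, whereas any $x\ge-A$ earns at most $hS(-A-J)+O(1)$. By (a), every real $x$ therefore lies between the extreme optimal values for some $h$. In particular $[x-\epsilon,x]$ contains an optimal value.

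Put $\varphi(x)=\sup_h(x+h)/\Pi(h)$. This function is convex, nondecreasing, at most $\psi$, and equal to $\psi$ at every optimal value. This proves (b).

(c) Two optimal values $x_1<x_2$ for the same $h$ are contact points of $\psi$ with a line lying below it. Strict convexity excludes this. Under the second set of assumptions a jump exists, by (b) with $\epsilon=0$. Moreover $\psi''\ge0$ at $x_1$ and $x_2$, and $\psi''<0$ somewhere between them. So $(x_1,x_2)$ contains the interval $\{\psi''<0\}$. A third contact point, or a second jump, would give two disjoint intervals with this property.
\end{proof}

By (a), the price drops discontinuously at a jump. Since the profit is continuous, sales rise discontinuously. This is the first order transition of \cite{NPGV}.

\subsection{Phase transition on networks of large degree}

\begin{theorem}\label{th.hom}
Let $F$ have a continuous positive density and a finite mean, and let $J$ satisfy (\ref{eq.NC}); in the logistic case, let $J>27/8$. There are $n_0$ and $c>0$, depending only on $F$ and $J$, such that on every homogeneous network of degree $n\ge n_0$ the price has a jump of size at least $c$.
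\end{theorem}

\begin{proof}
Otherwise there are homogeneous networks $G_k$ with degrees tending to infinity and no jump larger than $\epsilon_k$, where $\epsilon_k\to0$. Lemma~\ref{lem.convex}(b) gives convex functions $\varphi_k$ with
\[
\varphi_k(x)\le1/D_k(x)\le\varphi_k(x+\epsilon_k),\qquad 1\le\varphi_k\le1/S .
\]
Along a subsequence, $\varphi_k$ converges locally uniformly to a convex function $\varphi$. Then $D_k$ converges to the continuous function $D_\infty=1/\varphi$.

Since $\int|D_k'|\le1$, Fatou's lemma gives $\liminf_k|D_k'(x)|<\infty$ for almost every $x$. Fix such an $x$. By Proposition~\ref{pr.conc}, $\Var m_o\to0$ along a further subsequence. As $\E m_o=D_k(x)$, the variable $m_o$ tends to $D_\infty(x)$ in probability. Taking expectations in (\ref{eq.eq}) yields
\[
D_\infty(x)=S\big(x-JD_\infty(x)\big).
\]
By continuity this holds for all $x$, so $x=X(D_\infty(x))$.

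Together with (\ref{eq.bounds}), this shows that $\varphi$ is an increasing convex bijection from $\R$ onto $(1,\infty)$. Its inverse is concave. The perspective function $\eta\,\varphi^{-1}(1/\eta)=\eta X(\eta)$ is then concave too, contradicting (\ref{eq.NC}).
\end{proof}

In the range where the mean-field demand is smooth, we can find all the jumps, on arbitrary regular networks. By Proposition~\ref{pr.smooth}, the demand on these networks is smooth as well.

\begin{theorem}\label{th.sharp}
Consider the logistic case, and fix $J_1\in(27/8,4)$ and $\gamma\in(0,1)$. There are $n_0$ and $C$ such that every regular network $G$ of degree $n\ge n_0$, with any weights $\mu$, has a critical coupling $J_A(G)$ with the following properties.
\begin{enumerate}
\item $|J_A(G)-27/8|\le Cn^{-\gamma}$.
\item For $0\le J\le J_A(G)$, the optimal price is unique for every $h$ and continuous in $h$.
\item For $J_A(G)<J\le J_1$, there is exactly one jump, with exactly two optimal prices.
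\end{enumerate}
For fixed $J\in(27/8,J_1]$, the position of the jump and the two prices tend to their mean-field values as $n\to\infty$, uniformly over networks.
\end{theorem}

\begin{proof}
Primes denote derivatives in $x$. We have $\psi=1+e^\ell$, so $\psi''=e^\ell(\ell''+\ell'^2)$. In the mean-field model $\ell_0'=1/[1-J\eta(1-\eta)]\ge1$, and
\[
\Gamma_0:=\frac{\ell_0''+\ell_0'^2}{\ell_0'^3}=1-2J\eta(1-\eta)^2 .
\]
Define $\Gamma$ in the same way from $\ell$. By Proposition~\ref{pr.smooth}, $\ell'\ge1/2$ for large $n$, so $\Gamma$ has the sign of $\psi''$. Moreover $\Gamma-\Gamma_0$ and its derivatives of order at most two are $O(n^{-\gamma})$, uniformly on $\R\times[0,J_1]$.

For $J\le3$ we have $\Gamma_0\ge1/9$, hence $\Gamma>0$. Now let $3\le J\le J_1$. Outside a fixed bounded interval of $x$, $\Gamma_0\ge1/2$. Inside it, $\Gamma_0$ has a single critical point, at $\eta=1/3$. This is a nondegenerate minimum, with value $1-8J/27$.

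For large $n$, $\Gamma$ is therefore positive outside the interval. Inside it has a single critical point $x_G(J)$, a nondegenerate minimum close to that of $\Gamma_0$. The minimum value is $1-8J/27+O(n^{-\gamma})$, and its derivative in $J$ is $\partial_J\Gamma(x_G(J),J)=-8/27+o(1)$. It thus has a single zero $J_A(G)$, which satisfies 1.

For $J\le J_A(G)$, $\psi''$ is positive except at one point at most. For $J>J_A(G)$, it has exactly two zeros and is negative precisely between them. Lemma~\ref{lem.convex} gives 2 and 3.

Finally fix $J\in(27/8,J_1]$. For large $n$, the two optimal values of $x$ enclose a fixed nondegenerate interval on which $\Gamma_0<0$. The estimates in the proof of Lemma~\ref{lem.convex}(b) use only (\ref{eq.bounds}), so the position of the jump stays bounded. By (\ref{eq.bounds}) the two prices stay bounded too. Every limit point is a jump for the mean-field demand, which has only one by Lemma~\ref{lem.convex}(c).
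\end{proof}

\section{Low connectivity: square lattice \emph{versus} chain}

On the square lattice the transition has a different origin. Call a set of agents \emph{self-sustaining} if each member wants to buy when the other members do. The buyers form the union of all such sets. At high prices and large $J$, two kinds of sets compete: single agents with a very high willingness to pay, and large rectangles held together by four keen agents at their corners. They give the two terms of the next formula, which is proved in Appendix B.

\begin{proposition}\label{pr.square}
Consider the logistic case on $\Z^2$. For every $u\in\R$,
\[
\lim_{J\to\infty}e^{5J/7}D(5J/7+u)=D_*(u):=e^{-u}+\tfrac1{16}e^{-8u}.
\]
For large $J$, $e^{5J/7}D(5J/7+u)\le Ce^{-u}$ for all $u\ge0$, with $C$ independent of $J$. For each $u_0$, $D$ is continuous on $[5J/7+u_0,\infty)$ when $J$ is large enough.
\end{proposition}

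\begin{theorem}\label{th.square}
There is exactly one $\kappa_*\in\R$ for which $pD_*(p-\kappa_*)$ has more than one maximiser. It has two, $p_{\rm low}<p_{\rm high}$. In the logistic case on $\Z^2$, for all large $J$, the price has a jump at a point
\[
h_c=-\tfrac57J+\kappa_*+o(1),
\]
from $p_{\rm high}+o(1)$ to $p_{\rm low}+o(1)$. At $h=h_c$ the demand is continuous in $p\ge0$.
\end{theorem}

Numerically, $\kappa_*\approx0.63$, $p_{\rm high}\approx0.96$ and $p_{\rm low}\approx0.21$. These values are not used in the proof.

\begin{proof}
With $t=e^{-7u}/16$, we have
\[
D_*^3\,(1/D_*)''=2D_*'^2-D_*D_*''=e^{-2u}(1-33t+64t^2).
\]
The quadratic has two distinct positive roots. A maximiser of $pD_*(p-\kappa)$ satisfies $p=D_*/|D_*'|\in(1/8,1)$, so the optimal $u=p-\kappa$ tends to $\mp\infty$ as $\kappa\to\pm\infty$. The proof of Lemma~\ref{lem.convex} thus applies to $D_*$ and gives the first assertion.

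Put $h=-5J/7+\kappa$. By monotonicity, the convergence in Proposition~\ref{pr.square} is locally uniform. With the tail bound, $e^{5J/7}pD(p-h)$ tends to $pD_*(p-\kappa)$ uniformly for $p\ge0$ and bounded $\kappa$.

Choose small disjoint closed neighbourhoods of $p_{\rm low}$ and $p_{\rm high}$, then a small $\tau>0$, then a large $J$. For $|\kappa-\kappa_*|\le\tau$ all optimal prices lie in these neighbourhoods. They are near $p_{\rm high}$ at $\kappa_*-\tau$ and near $p_{\rm low}$ at $\kappa_*+\tau$. The values of $\kappa$ having an optimal price in a given neighbourhood form a closed set. These two nonempty closed sets cover the interval, so they intersect. This gives the jump. The continuity statement is contained in Proposition~\ref{pr.square}.
\end{proof}

Some condition on the network is necessary, as the chain shows.

\begin{theorem}\label{th.chain}
In the logistic case on $\Z$, for every $J\ge0$, the optimal price is unique for every $h$ and continuous in $h$.
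\end{theorem}

\begin{proof}
We first compute the demand, as in \cite{Shukla,DSS}. Put $k=e^{-J/2}\le1$ and $y=ke^x$. Let $r$ be the probability that agent $1$ buys when agent $0$ is pinned at $1$. Lemma~\ref{lem.pin} and the independence of the two half-lines give
\[
r=\frac{1-r}{1+y}+\frac r{1+ky},\qquad
D=\frac{r^2}{1+ky}+\frac{2r(1-r)}{1+y}+\frac{k(1-r)^2}{k+y}.
\]
Hence $r=(1+ky)/(1+2ky+ky^2)$ and $e^\ell=1/D-1=kyW/N$, where
\begin{align*}
W&=k+(1+k)^2y+2(1+k+k^2)y^2+4ky^3+ky^4,\\
N&=k+(1+3k^2)y+3k(1+k^2)y^2+2k^2(1+k)y^3+k^3y^4 .
\end{align*}
Let $\xi_W$ and $\xi_N$ take the values $0,\dots,4$ with probabilities proportional to the terms of $W$ and of $N$. Then
\[
\ell'=1+\E\xi_W-\E\xi_N,\qquad \ell''=\Var\xi_W-\Var\xi_N .
\]
We show that $\E\xi_W\ge\E\xi_N$ and $\Var\xi_N\le1$. Since $\Var\xi_W>0$, this gives $\ell''+\ell'^2>0$, and Lemma~\ref{lem.convex} concludes.

The first inequality holds because the ratios of the coefficients are nondecreasing:
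\[
1\le\frac{(1+k)^2}{1+3k^2}\le\frac{2(1+k+k^2)}{3k(1+k^2)}\le\frac2{k(1+k)}\le\frac1{k^2}.
\]
The outer steps reduce to $k\le1$. The middle ones reduce to $2-k+2k^2-3k^5\ge0$ and $(1-k)(2+k^2)\ge0$.

For the second, put $\delta=(1-k)^2$, $w=ky$, $z=1-ky^2$ and $B=(1+y)(1+w)$. Expanding gives
\begin{gather*}
N=kB^2+\delta y(1+2w),\qquad N\,\E(2-\xi_N)=2kzB+\delta y,\\
N\big[\E(\xi_N-2)^2-1\big]=3k(1-y^2)(1-k^2y^2)=3k(z^2-\delta y^2).
\end{gather*}
The last line settles the case $1\le y\le1/k$. In general, $Z=N^2(1-\Var\xi_N)$ is given by
\[
Z=k^2z^2B^2+4\delta wzB+3\delta w^2B^2+\delta^2y^2(1+3w+6w^2)-3\delta wz^2(1+2w).
\]
If $y\le1$, then $0\le z\le1$ and $B\ge1+2w$, so the second term dominates the last.

If $y\ge1/k$, then $w\ge1$ and $0\le-z\le wy$. Thus $kB\ge w(1+w)$ and $wB\ge|z|(1+w)$, whence
\[
3w^2B^2+4wzB\ge z^2(1+w)(3w-1)\ge2z^2w(1+w).
\]
Using $w^2(1+w)^2+4\delta^2\ge4\delta w(1+w)$, we obtain
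\[
Z\ge z^2\big[w^2(1+w)^2+4\delta^2+2\delta w(1+w)-3\delta w(1+2w)\big]\ge3\delta wz^2\ge0.\qedhere
\]
\end{proof}

\section{Conclusion}

The jump in the monopolist's price does not require full connectivity. Whenever the mean-field revenue curve is not concave, it occurs on homogeneous networks of large degree. In the logistic case it appears near $J=27/8$, while the demand is still smooth, on every regular network of large degree. It also occurs on the square lattice for large $J$, and it is absent on the chain.

Several questions remain. Our bounds $n_0$ are not explicit, so among the lattices $\Z^d$ we leave undecided a finite range of dimensions starting at $d=3$. We have not located the onset of the transition on $\Z^2$. We have also assumed throughout that the customers succeed in coordinating; the consequences of a failure to do so are discussed, in the mean-field model, in \cite{GNPS}.

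\section*{Appendix A: Smoothness of the demand}

We prove Proposition~\ref{pr.smooth}. The logistic density satisfies $f\le1/4$ and has bounded derivatives of all orders. Constants below do not depend on the network. Until the last step, the set $U$ of free agents is finite.

\paragraph{Ordered families.}
An \emph{ordered family} consists of $r$ copies of the market with the same $U$ and the same $\theta$, and with pinned values $s^1\ge\dots\ge s^r$. Their greatest equilibria satisfy $\omega^1\ge\dots\ge\omega^r$. An \emph{observable} $\Phi$ is a smooth function of $(x,J)\in\R\times[0,J_1]$ and of finitely many coordinates $\omega_v^l\in[0,1]$. We write $\partial_{v,l}\Phi$ for its derivative in $\omega_v^l$, and $\langle\Phi\rangle$ for its expectation.

For $v\in U$, let $\Phi_{v,l}$ be the value of $\Phi$ when $v$ is pinned at $1$ in copies $1,\dots,l$ and at $0$ in the others. Let $\hat m_v^l$ be the value of $m_v$ in copy $l$ with $v$ pinned at $1$. If $v$ buys in one copy, he buys in all earlier ones. By Lemma~\ref{lem.pin}, the average of $\Phi$ over $\theta_v$ is therefore
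\begin{equation}\label{eq.one}
\Phi_{v,0}+\sum_{l=1}^rS(x-J\hat m_v^l)\,(\Phi_{v,l}-\Phi_{v,l-1}).
\end{equation}
Define $T_{v,l}\Phi=\E[f(x-J\hat m_v^l)(\Phi_{v,l}-\Phi_{v,l-1})]$. We claim that
\begin{align}
\partial_x\langle\Phi\rangle&=\langle\partial_x\Phi\rangle-\sum_{v\in U}\sum_lT_{v,l}\Phi,\label{eq.dx}\\
\frac{\partial\langle\Phi\rangle}{\partial s_j^l}&=\langle\partial_{j,l}\Phi\rangle+\frac Jn\sum_{v\in U,\ v\sim j}T_{v,l}\Phi,\label{eq.ds}
\end{align}
the latter for variations of a pinned value that preserve the order. The formula for $\partial_J\langle\Phi\rangle$ is that of (\ref{eq.dx}), with $\partial_J\Phi$ in the first term and $f$ replaced by $-\hat m_v^lf$ in the second.

To see this, give each free agent a private copy of the parameters $(x,J,s)$, used only in his own decision rule. Agent $v$'s copy enters (\ref{eq.one}) only through the arguments of $S$, which gives the partial derivatives with respect to it. These are jointly continuous in all the parameters, because for almost every $\theta$ the choices of the free agents are locally constant. The chain rule gives the formulas.

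\paragraph{Expansion over paths.}
Fix $v$ and $l$, and form a new family as follows. Replace copy $l$ by two consecutive copies, an upper and a lower one. Pin $v$ at $1$ in the upper copy and all earlier ones, at $s\in[0,1]$ in the lower copy, and at $0$ in all later ones. This family is ordered.

Let $\tilde\Phi$ be the product of $f(x-Jm_v)$, evaluated in the upper copy, and of $\Phi$, evaluated with the lower copy in place of copy $l$. Then $T_{v,l}\Phi=\int_0^1\partial_s\langle\tilde\Phi\rangle\,ds$. Apply (\ref{eq.ds}), noting that the factor $f$ does not depend on the lower copy. Repeat the construction for each new term $T$, always splitting the lower copy. Every step pins one more agent, so the process ends, with
\begin{equation}\label{eq.paths}
T_{v,l}\Phi=\sum_{k\ge0}\Big(\frac Jn\Big)^k\sum_{v=v_0\sim\dots\sim v_k}
\int_{[0,1]^{k+1}}\big\langle f_0f_1\cdots f_k\;\partial_{v_k,l}\Phi\big\rangle\,ds .
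\end{equation}
The inner sum is over self-avoiding paths in $U$. Each bracket refers to an ordered family whose pinned values do not depend on $(x,J)$, and $f_i$ is $f(x-Jm_{v_i})$ evaluated in one of its copies. Each term is thus again the expectation of an observable, and can be differentiated in the same way.

\paragraph{Uniform bounds on derivatives.}
For $\delta>0$ put
\[
\|\Phi\|_q=\sum_{j=0}^q\frac{\delta^j}{j!}\sum_{\alpha_1,\dots,\alpha_j}\sup|\partial_{\alpha_1}\cdots\partial_{\alpha_j}\Phi|,
\]
where each $\alpha_i$ runs over $x$, $J$ and the coordinates $(v,l)$. This norm is submultiplicative by the Leibniz rule, and $\sum_\alpha\|\partial_\alpha\Phi\|_{q-1}\le(q/\delta)\|\Phi\|_q$.

Fix $q_0$. The average $m_v$ involves $n$ coordinates, each with coefficient $1/n$. Hence $\|Jf(x-Jm_v)\|_{q_0}\le J_1/4+O(\delta)$, uniformly in $n$. Choose $\delta$ so that this is at most some $\lambda<1$.

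Insert (\ref{eq.paths}) into (\ref{eq.dx}). At most $n^k$ paths of length $k$ end at a given vertex. So for $1\le q\le q_0$, $\partial_x\langle\Phi\rangle$ is a finite sum of integrals of expectations of observables, whose norms $\|\cdot\|_{q-1}$ add up to at most
\[
\|\partial_x\Phi\|_{q-1}+C\sum_{k\ge0}\lambda^k\sum_{v,l}\|\partial_{v,l}\Phi\|_{q-1}\le C'\|\Phi\|_q .
\]
The same holds for $\partial_J$, where $f_0$ carries an extra factor $-m_{v_0}$. Induction on $q$, over all ordered families at once, shows that $\langle\Phi\rangle$ is $C^q$ and
\begin{equation}\label{eq.Cq}
|\partial_x^j\partial_J^k\langle\Phi\rangle|\le C\|\Phi\|_q\qquad(j+k\le q\le q_0).
\end{equation}

\paragraph{Fluctuations.}
Now consider a single copy, with all agents outside $U$ pinned at $1$. Put $\rho=J_1/4$. Every partial derivative of $m_i$ is at most $1/n$. Hence (\ref{eq.ds}) and (\ref{eq.paths}) give, for every free $v$,
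\begin{equation}\label{eq.effect}
0\le\E\big[m_i(\omega^{v\to1})-m_i(\omega^{v\to0})\big]\le\frac1{n(1-\rho)} .
\end{equation}
Let $V$ be the supremum of $\Var m_i$ over all $i$ and all finite $U$. The function $g(m)=S(x-Jm)$ is $\rho$-Lipschitz. For distinct free agents $v,w$, write $\omega'=\omega^{\{v,w\}\to1}$. Lemma~\ref{lem.pin} and (\ref{eq.effect}) give
\[
\E\omega_v\omega_w=\E\big[g(m_v(\omega'))\,g(m_w(\omega'))\big],\qquad
\E\omega_v=\E g(m_v(\omega'))+O(1/n).
\]
By the Cauchy--Schwarz inequality, $\operatorname{Cov}(\omega_v,\omega_w)\le\rho^2V+C/n$. Summing over pairs of neighbours of $i$ gives $V\le1/(4n)+\rho^2V+C/n$. Thus $V=O(1/n)$.

\paragraph{Comparison with the mean field.}
Let $U$ increase to the whole network, or to the whole network minus one pinned agent. The configurations decrease to the corresponding greatest equilibrium. So (\ref{eq.effect}) and the variance bound pass to the limit. So does (\ref{eq.Cq}), by the Arzel\`a--Ascoli theorem, since $q_0$ is arbitrary.

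Put $\hat m_i=m_i(\omega^{i\to1})$. Taylor's formula gives
\[
\E\omega_i=\E g(\hat m_i)=g\Big(\frac1n\sum_{j\sim i}\E\omega_j\Big)+O(1/n).
\]
Since $g$ is a contraction with fixed point $\eta$, we get $\sup_i|\E\omega_i-\eta|=O(1/n)$. Hence $\hat m_i$ has mean $\eta+O(1/n)$ and variance $O(1/n)$.

To obtain uniformity in $x$, introduce
\[
\Psi_+(m)=\frac{S(x-Jm)}{S(x)}=\frac1{S(x)+F(x)e^{-Jm}},\qquad \Psi_-(m)=e^{-Jm}\Psi_+(m).
\]
Both take values in $[e^{-4},e^4]$ and have bounded derivatives of all orders in $(x,J,m)$. Also
\[
\ell-x=\ln\sum_i\mu_i\E\Psi_-(\hat m_i)-\ln\sum_i\mu_i\E\Psi_+(\hat m_i).
\]
Taylor's formula now gives $\ell-\ell_0=O(1/n)$ uniformly. By (\ref{eq.Cq}), every derivative of $\ell-x$ is bounded independently of the network. Those of $\ell_0-x=-J\eta$ are bounded too. The Landau--Kolmogorov inequality on the strip,
\[
\|w\|_{C^j}\le C\|w\|_\infty^{1-j/q}\|w\|_{C^q}^{j/q},
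\]
applied to $w=\ell-\ell_0$ with $q$ large, completes the proof. \qed

\section*{Appendix B: Demand on the square lattice}

We prove Proposition~\ref{pr.square}. Contours with rare sites at their corners are familiar from polluted bootstrap percolation \cite{GM}, which is applied to the RFIM in \cite{DYZ}. Here we need their total weight to leading order.

Fix $u$, and put $K=J/4$, $\varepsilon=e^{-K/7}$ and $x=20K/7+u$. Then $e^{-5J/7}=\varepsilon^{20}$, and as $J\to\infty$,
\begin{gather*}
S(x)\sim\varepsilon^{20}e^{-u},\qquad S(x-K)\sim\varepsilon^{13}e^{-u},\qquad b:=S(x-2K)\sim\varepsilon^6e^{-u},\\
a:=F(x-3K)\sim\varepsilon e^u,\qquad F(x-4K)\sim\varepsilon^8e^u .
\end{gather*}

\paragraph{Contours.}
A \emph{contour} is an oriented self-avoiding path or polygon in the dual lattice. It is \emph{admissible} if every site lying immediately to the left of exactly $j\ge1$ of its edges has $\theta\ge x-(4-j)K$.

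Let $\mathcal C$ be a connected cluster of buyers, and let $H$ be a connected component of its complement. Both $H$ and $\Z^2\setminus H$ are connected. By planar duality they are separated by a polygon or by a doubly infinite path. Oriented with $\mathcal C$ on its left, this contour is admissible, since the sites on its right do not buy.

Let $\sigma$ be a finite contour with $L$ left turns and $R$ right turns, other than a counterclockwise unit square. A site with $j=1,2,3$ accounts for at most $j-1$ left turns. It meets its condition with probability $1-a$, $b$ and $S(x-K)\le b^2$ respectively. So for large $J$,
\begin{equation}\label{eq.weight}
\mathbb P(\sigma\text{ admissible})\le(1-a)^{|\sigma|}(2b)^L .
\end{equation}

At most $|\sigma|^2$ translates of $\sigma$ contain a given edge, and at most $|\sigma|^2$ surround a given site. For contours with $m$ straight segments there are at most $2^{m+1}$ choices of directions. To sum over the lengths of the segments, use $t^2e^{-at/2}\le Ca^{-2}$ and $\sum_{t\ge1}e^{-at/2}\le2/a$. This gives, summing over shapes with $m$ segments,
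\begin{equation}\label{eq.count}
\sum|\sigma|^2(1-a)^{|\sigma|}\le
\begin{cases}Ca^{-2}(4/a)^m&\text{for paths},\\ C(4/a)^m&\text{for polygons}.\end{cases}
\end{equation}
The gain for polygons arises because two side lengths are determined by the others.

If $R\le L+10$, then $m\le2L+11$. Since $b/a^2\to0$, the weights (\ref{eq.weight}) are summable, for large $J$, over all such contours that contain a given edge or surround a given site.

\paragraph{All clusters are finite.}
Suppose a doubly infinite admissible contour contains a given edge. Take a large dual box around that edge, and the portion of the contour through the edge between two successive visits to the boundary of the box. Closing it along the boundary adds at most six turns. A polygon has $|L-R|=4$, so this portion has $R\le L+10$. It can be made arbitrarily long. By summability, there is almost surely no doubly infinite admissible contour.

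Again by summability, a large enough box $\Lambda$ is surrounded by no admissible polygon with probability at least $1/2$. This event is decreasing in $\theta$, as is the event that $\theta_i<x-J$ throughout $\Lambda$. By Harris's inequality \cite{Harris}, decreasing events in a product space are positively correlated. So both occur with positive probability.

On their intersection nobody in $\Lambda$ buys, and an infinite cluster would be separated from $\Lambda$ by a doubly infinite admissible contour. So with positive probability there is no infinite cluster. By ergodicity, this holds almost surely.

By monotonicity it also holds at every larger $x$. On that half-line, $D$ is the probability that the origin belongs to a finite self-sustaining set, which is an increasing limit of continuous functions. Since $D$ is also upper semicontinuous, it is continuous there. Taking $u=u_0$ gives the last assertion of the proposition.

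\paragraph{Upper bound.}
If the origin buys, the outer boundary of its cluster is an admissible counterclockwise polygon surrounding it. Such a polygon has $L\ge4$ and $2L-4$ sides. By (\ref{eq.weight}) and (\ref{eq.count}), those with $L\ge5$ contribute at most
\[
C\sum_{L\ge5}(2b)^L(4/a)^{2L-4}=O(b^5a^{-6})=O(\varepsilon^{24}).
\]
Those with $L=4$ are rectangles. The unit square contributes $S(x)$. The other rectangles of width one contribute
\[
2S(x-K)^2\sum_{t\ge2}tb^{t-2}=O(\varepsilon^{26}).
\]
Rectangles of $s\times t$ sites with $s,t\ge2$ contribute
\begin{equation}\label{eq.rect}
b^4\sum_{s,t\ge2}st\,(1-a)^{2s+2t-8}\sim\frac{b^4}{16a^4}\sim\frac{\varepsilon^{20}e^{-8u}}{16}.
\end{equation}
Hence $D(x)\le(1+o(1))\,\varepsilon^{20}D_*(u)$.

Every counterclockwise polygon has a site with $j\ge2$, and $S(z+u)\le2e^{-u}S(z)$ for $z,u\ge0$. So for all $u\ge0$, the sum of the probabilities of admissibility is at most $2e^{-u}$ times its value at $u=0$. This gives the uniform tail bound.

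\paragraph{Lower bound.}
Consider the rectangles containing the origin with $2\le s,t\le\varepsilon^{-5/4}$. There are at most $\varepsilon^{-5}$ of them. Each is self-sustaining with probability
\[
b^4(1-a)^{2s+2t-8}S(x-4K)^{(s-2)(t-2)},
\]
and the last factor tends to $1$ uniformly. Since $a\varepsilon^{-5/4}\to\infty$, the sum of these probabilities is asymptotic to (\ref{eq.rect}). To these events we add the event $\{\theta_0\ge x\}$.

Two distinct rectangles have at least six corners between them. So the pairwise intersections of all these events have total probability at most
\[
\varepsilon^{-10}b^6+\varepsilon^{-5}b^3S(x)=O(\varepsilon^{26}).
\]
Bonferroni's inequality gives $D(x)\ge(1-o(1))\,\varepsilon^{20}D_*(u)$. \qed

\end{document}
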